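# Valid Inequalities for the Two-Trust-Region Subproblem in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-trust-region subproblem (TTRS) minimizes a quadratic function over the intersection of two ellipsoids in $\mathbb R^n$. For $n=2$, Yang and Burer found valid inequalities that close the gap of its semidefinite-programming (SDP) relaxation. They also proposed lifted inequalities for $n>2$, built from a positive semidefinite matrix, and left open whether these suffice. For every $n\ge2$ and any two non-nested ellipsoids with full-dimensional intersection, we determine all extreme rays of the cone of valid quadratics. Apart from three classical families, they are exactly the lifted inequalities whose lifting matrix, now allowed to be indefinite, is maximal in the semidefinite order. A maximal lifting matrix has at most $n-2$ negative eigenvalues, and this bound is attained. Consequently, for every $n\ge3$, positive semidefinite lifting leaves a gap on some instance with concentric ellipsoids.

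**Key words.** trust-region subproblem, semidefinite programming, nonnegative quadratics, extreme rays

**AMS subject classifications.** 90C20, 90C22, 90C26

## 1. Introduction

We consider the problem

$$\text{(TTRS)}\qquad v^*:=\min\{f_0(x):\ g_1(x)\ge0,\ g_2(x)\ge0,\ x\in\mathbb R^n\},$$

where $f_0$ is any quadratic function and $g_i(x):=1-(x-a_i)^TA_i(x-a_i)$ with $A_i$ positive definite. The constraints define ellipsoids $E_1,E_2$, and the feasible region is $F:=E_1\cap E_2$. The problem is due to Celis, Dennis, and Tapia [6].

Bienstock [2] solved TTRS in polynomial time without convex relaxation. A separate question, raised by Ye and Zhang [13], concerns exact convex formulations. These are known for an ellipsoid and a half-space [11] and for two balls [3, 8]. For general ellipsoids, the basic SDP relaxation has been strengthened by second-order-cone constraints [4], by Kronecker products [1], and most recently by the Lorentz separable cone [5].

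The closest work to ours is that of Yang and Burer [12]. For $n=2$, their Theorem 4.3 shows that the quadratics nonnegative on $F$ are generated by $g_1$, $g_2$, valid convex quadratics, products of the two tangents at a vertex, and *lifted RLT quadratics*. The last are products of two tangents minus the largest permissible multiple of a squared secant. For $n>2$, they replace the squared secant by a positive semidefinite quadratic and leave open whether this closes the gap [12, section 5.3]. Extreme rays have since been classified for other planar sets [15], but we know of no classification for two general ellipsoids when $n\ge3$.

This paper gives the classification for all $n\ge2$, under the assumptions of section 1.1.

- Theorem 4.3 lists the extreme valid quadratics. It shows that the list generates all valid quadratics and that every listed quadratic is extreme. In particular, a lifted RLT quadratic is extreme as soon as its lifting matrix is maximal.
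- Propositions 5.1 and 5.2 describe the permissible lifting matrices by a one-parameter family of matrix inequalities, and give a formula for a subfamily that already closes the gap.
- Theorem 5.3 determines the possible inertias of maximal lifting matrices. As a result, the question in [12] has a negative answer for every $n\ge3$ (Corollary 5.4).

The form of the lifted inequalities and the strategy of subtracting valid quadratics come from [12]. That paper counts orders of vanishing along boundary curves, whereas our proofs use Lagrange multipliers and a gradient estimate. As in [12], the resulting family is infinite. We do not claim a finite SDP formulation or a new separation algorithm.

### 1.1. Notation, terminology, and standing assumptions

Throughout, $n\ge2$, $F$ has nonempty interior, and neither ellipsoid contains the other. The two boundaries may be tangent.

We identify $x\in\mathbb R^n$ with $(1,x)\in\mathbb R^{n+1}$. Affine functions then become linear forms, and a quadratic $f$ becomes a quadratic form with symmetric bilinear form $f(\cdot,\cdot)$. Eigenvalues and positive semidefiniteness (PSD) of $f$ refer to this form. For a matrix $H$ in the space $\mathcal S^m$ of symmetric matrices, we write $H(u):=u^THu$. The symbol $\succeq$ denotes the semidefinite order.

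A quadratic is *valid* if it is nonnegative on $F$. The set $\{g_1\ge0,\ g_2\ge0\}\subseteq\mathbb R^{n+1}$ consists of the real multiples of points of $F$, so a valid quadratic is nonnegative on this whole set. A *zero* of a valid quadratic always means a zero in $F$.

For $w\in\operatorname{bd}(E_i)$, the tangent $T_{wE_i}:=g_i(w,\cdot)$ satisfies

$$2T_{wE_i}(x)=g_i(x)+(x-w)^TA_i(x-w)\qquad(x\in\mathbb R^n).\tag{1}$$

It is therefore positive on $E_i\setminus\{w\}$. The *vertices* are the points of $\operatorname{vert}(F):=\operatorname{bd}(E_1)\cap\operatorname{bd}(E_2)$. A vertex is *regular* if its two tangents are linearly independent. Otherwise it is *singular*, and the tangents are positive multiples of each other.

We use two classical facts about quadratic forms $h_1,h_2$.

- *S-lemma* (see [9]). If $h_2$ is positive somewhere and $h_1\ge0$ wherever $h_2\ge0$, then $h_1-\mu h_2$ is PSD for some $\mu\ge0$.
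- *Yuan's lemma* [14]. If $\max\{h_1,h_2\}\ge0$ everywhere, then some convex combination of $h_1$ and $h_2$ is PSD.

## 2. Relaxations of TTRS

This section recalls the known relaxations and presents our list of inequalities. The list is justified in sections 3–4.

### 2.1. Existing relaxations

Let $\mathcal K$ be the closed convex cone of valid quadratics. Every subset $\mathcal V\subseteq\mathcal K$ gives a relaxation

$$v(\mathcal V):=\inf\{f_0\bullet Y:\ Y\in\mathcal S^{n+1},\ Y_{00}=1,\ h\bullet Y\ge0\ \ \forall\,h\in\mathcal V\}\le v^*,$$

where $h\bullet Y$ is the trace inner product of $Y$ with the matrix of $h$.

The *basic SDP relaxation* uses $g_1$, $g_2$, and the squares of affine functions. The relaxation of [4] adds the RLT (reformulation-linearization technique) products of a tangent of $E_1$ and a tangent of $E_2$. The Lorentz separable relaxation [5] adds all quadratics $B(x,x)$, where $B$ is a bilinear form, not necessarily symmetric, that is nonnegative on $E_1\times E_2$. It dominates the Kronecker relaxation [5, Lemma 7].

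### 2.2. Exact relaxations

Since $f_0-v^*$ is valid, $v(\mathcal K)=v^*$; see [11, 12]. On the other hand, a closed family that omits an extreme ray has a gap, by the following standard argument.

**Proposition 2.1.** *Let $\mathcal V\subseteq\mathcal K$ be a closed cone, not necessarily convex, containing $g_1$ and all squares. Suppose $f_0\notin\mathcal V$ spans an extreme ray of $\mathcal K$. Then $v(\mathcal V)<0\le v^*$.*

*Proof.* The set $\{h\in\mathcal V:\int_Fh=1\}$ is compact and generates $\mathcal V$, so $\operatorname{Conv}(\mathcal V)$ is closed. By extremality it does not contain $f_0$. Hence some $Y$ has $f_0\bullet Y<0$ and $h\bullet Y\ge0$ for all $h\in\mathcal V$. The squares give $Y\succeq0$. If $Y_{00}=0$, then $g_1\bullet Y\ge0$ forces $Y=0$, which is impossible. So we may scale to $Y_{00}=1$. ∎

### 2.3. Choice of valid inequalities

Call $(y,z)$ *admissible* if $y\in F\cap\operatorname{bd}(E_1)$, $z\in F\cap\operatorname{bd}(E_2)$, $y\ne z$, and neither point is a singular vertex. For such a pair, put

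$$s:=T_{yE_1}/T_{yE_1}(z),\qquad t:=T_{zE_2}/T_{zE_2}(y),$$

and fix a linear map $u:\mathbb R^{n+1}\to\mathbb R^{n-1}$ with kernel $\operatorname{span}\{y,z\}$. Then $(s,t,u)$ are coordinates on $\mathbb R^{n+1}$ in which $y=(0,1,0)$ and $z=(1,0,0)$. Define

$$q_H:=st-H(u),\qquad \mathcal H_{yz}:=\{H\in\mathcal S^{n-1}:q_H\in\mathcal K\}.$$

A *lifting matrix* $H\in\mathcal H_{yz}$ is *maximal* if $H'\in\mathcal H_{yz}$ and $H'\succeq H$ imply $H'=H$. Our generators appear in Table 1.

**Table 1.** *The extreme valid quadratics, up to positive scaling.*

| Valid quadratic | Conditions | Name |
|---|---|---|
| $g_i$ | $i\in\{1,2\}$ | ellipsoid |
| $L^2$ | $L\ne0$ is affine and vanishes somewhere in $\operatorname{int}(F)$, or $L=T_{wE_i}$ with $w\in F\cap\operatorname{bd}(E_i)$ | square |
| $T_{wE_1}T_{wE_2}$ | $w$ a regular vertex | vertex RLT |
| $q_H$ | $(y,z)$ admissible, $H$ maximal in $\mathcal H_{yz}$ | lifted RLT |

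When $n=2$, the matrix $H$ is a scalar and $u=0$ is the line through $y$ and $z$, so the last row is the lifted RLT family of [12]. The proposal of [12] for $n>2$ corresponds to requiring $H\succeq0$. We impose no sign condition.

**Corollary 2.2.** *For every objective $f_0$, adding at most one vertex RLT or lifted RLT constraint, depending on $f_0$, to the basic SDP relaxation gives the value $v^*$.*

*Proof.* Apply Theorem 4.3(a) below to $f_0-v^*$ and linearize the resulting identity. ∎

## 3. Local analysis of quadratics

We first examine a valid quadratic at one zero, and then at an admissible pair of zeros.

### 3.1. Multipliers at a zero

A zero $w$ of $f\in\mathcal K$ minimizes $f$ over $F$. The constraints are concave and strictly feasible, so the KKT conditions hold. In our notation they read

$$f(w,\cdot)=\lambda_1g_1(w,\cdot)+\lambda_2g_2(w,\cdot),\qquad\lambda_i\ge0,\quad\lambda_ig_i(w)=0.\tag{2}$$

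In particular, $f(w,\cdot)\ge0$ on $F$. The multipliers are unique unless $w$ is a singular vertex.

**Lemma 3.1.** *Let $w$ be a zero of $f\in\mathcal K$.*

(i) *Suppose $f(w,\cdot)=0$, as is automatic when $w\in\operatorname{int}(F)$. If $w$ is a regular vertex, then $f-\mu T_{wE_1}T_{wE_2}$ is PSD for some $\mu\ge0$. Otherwise $f$ is PSD.*

(ii) *If $w$ is a singular vertex, then $f-\alpha_1g_1-\alpha_2g_2$ is PSD for some $\alpha_1,\alpha_2\ge0$.*

*Proof.* (i) Here $f$ is a homogeneous quadratic in $x-w$. It is nonnegative on the tangent cone of $F$ at $w$ and on the negative of that cone. If $w$ is not a regular vertex, the tangent cone contains a half-space, so $f$ is PSD. If $w$ is a regular vertex, the two cones together form the set $\{T_{wE_1}T_{wE_2}\ge0\}$, and the S-lemma applies.

(ii) By (i) we may assume $f(w,\cdot)\neq0$. After positive scalings,
$$f(w,\cdot)=g_1(w,\cdot)=g_2(w,\cdot)=:T.$$
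Suppose $f-g_1$ and $f-g_2$ are both negative at some $\xi\in\mathbb R^{n+1}$. After perturbing $\xi$, we may assume $T(\xi)\ne0$. On the line $\xi+\mathbb Rw$ both differences are constant, while $f$ takes every real value. Where $f$ is negative and close to zero, we get $g_1,g_2>0$, contradicting validity. Yuan's lemma now gives the claim. ∎

**Lemma 3.2.** *Let $f\in\mathcal K$, and suppose $f-\varepsilon g_1\notin\mathcal K$ for all $\varepsilon>0$. Then $f$ has a zero $z$ with $f(z,\cdot)=\beta g_2(z,\cdot)$, where $\beta\ge0$ and $\beta g_2(z)=0$. The same holds with the indices exchanged.*

*Proof.* Let $x_\varepsilon$ minimize $f-\varepsilon g_1$ over $F$. Then $0\le f(x_\varepsilon)<\varepsilon g_1(x_\varepsilon)$, so the first constraint is inactive. Hence
$$\nabla f(x_\varepsilon)-\varepsilon\nabla g_1(x_\varepsilon)=\beta_\varepsilon\nabla g_2(x_\varepsilon),\qquad\beta_\varepsilon\ge0,\quad\beta_\varepsilon g_2(x_\varepsilon)=0.$$
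Since $\nabla g_2$ is bounded away from zero on $\operatorname{bd}(E_2)$, the multipliers stay bounded as $\varepsilon\downarrow0$. Any limit point $(z,\beta)$ of $(x_\varepsilon,\beta_\varepsilon)$ has the required properties. ∎

### 3.2. Quadratics at an admissible pair

Fix an admissible pair $(y,z)$ and its coordinates $(s,t,u)$.

**Lemma 3.3.** *If $f(y,\cdot)=\alpha T_{yE_1}$ and $f(z,\cdot)=\beta T_{zE_2}$, then $f=c\,st-H(u)$ for some $H\in\mathcal S^{n-1}$, where $c=2\alpha T_{yE_1}(z)=2\beta T_{zE_2}(y)$.*

*Proof.* Both expressions for $c$ equal $2f(y,z)$. The form $f-c\,st$ has $y$ and $z$ in its kernel, so it depends only on $u$. ∎

Whenever a pair is fixed, we rescale $g_1,g_2$ by positive constants so that $2g_1(y,\cdot)=s$ and $2g_2(z,\cdot)=t$. Then $g_1-st$ does not depend on $t$, and $g_2-st$ does not depend on $s$. Thus

$$\begin{aligned}g_1&=st+s(\sigma_1s+\ell_1^Tu)-Q_1(u),\\ g_2&=st+t(\sigma_2t+\ell_2^Tu)-Q_2(u).\end{aligned}\tag{3}$$

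The data satisfy

$$\sigma_i\ge0,\qquad Q_i\succ0,\qquad(\sigma_i,\ell_i)\ne0\qquad(i=1,2).$$

To see this for $i=1$, note that $\sigma_1=g_1(z)\ge0$. Next, $g_1$ is negative on the tangent hyperplane $s=0$ except on $\mathbb Ry$, which gives $Q_1\succ0$. Finally, $(\sigma_1,\ell_1)=0$ would make $z$ a singular vertex.

Every point of $F$ with $u\ne0$ has $s,t>0$. At the other points of $F$, we have $q_H=st\ge0$ for every $H$.

**Proposition 3.4.** *$H\in\mathcal H_{yz}$ if and only if $H\preceq Q_1$, $H\preceq Q_2$, and $q_H\ge0$ on $\operatorname{vert}(F)$.*

*Proof.* Let $H\in\mathcal H_{yz}$. Take $u\ne0$, with $\ell_1^Tu>0$ if $\sigma_1=0$. Let $t\downarrow0$ and set $s=Q_2(u)/t-\sigma_2t-\ell_2^Tu$. Then $g_2=0$, $g_1\to+\infty$, and $st\to Q_2(u)$. Validity gives $H(u)\le Q_2(u)$. This holds on an open half-space, so $H\preceq Q_2$. Symmetrically, $H\preceq Q_1$.

Conversely, suppose $H\preceq Q_1,Q_2$ and that $(s,t,u)\in F$ has $r_0:=st<H(u)$. Then $s,t>0$ and
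$$s(\sigma_1s+\ell_1^Tu)\ge Q_1(u)-r_0>0.$$
So for each $r\in[0,r_0]$, the equation $s'(\sigma_1s'+\ell_1^Tu)=Q_1(u)-r$ has a unique positive root $s'=s(r)$. This root is continuous in $r$, and $s(r_0)\le s$. Define $t(r)$ in the same way from $g_2$.

The function $s(r)t(r)-r$ is positive at $0$ and nonpositive at $r_0$, so it vanishes at some $r\le r_0$. At $(s(r),t(r),u)$ we have $g_1=g_2=0$ and $q_H=r-H(u)<0$. This point is a multiple of a vertex. ∎

For $n=2$, the maximal $H$ is therefore the least of $Q_1$, $Q_2$, and the values $st/u^2$ at the vertices other than $y,z$.

**Lemma 3.5.** *Every $H_0\in\mathcal H_{yz}$ satisfies $H_0\preceq H$ for some maximal $H$. Every maximal $H$ has a positive eigenvalue.*

*Proof.* The set $\{H\in\mathcal H_{yz}:H\succeq H_0\}$ is compact by Proposition 3.4, and a member of largest trace is maximal.

By (1), $st\ge c\|x-y\|^2\|x-z\|^2$ on $F$ for some $c>0$. Also, $\|u\|$ is at most a constant times the smaller of $\|x-y\|$ and $\|x-z\|$, while the larger is at least $\|y-z\|/2$. Hence $\varepsilon I\in\mathcal H_{yz}$ for small $\varepsilon>0$, and no $H\preceq0$ is maximal. ∎

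## 4. Global analysis of valid quadratics

A maximal element of a convex set of matrices need not be an extreme point. The main step of this section, Proposition 4.2, shows that it must be one for $\mathcal H_{yz}$.

Keep an admissible pair fixed. Given $H$, write $P_i:=Q_i-H$, so that

$$g_1-q_H=s(\sigma_1s+\ell_1^Tu)-P_1(u),\qquad g_2-q_H=t(\sigma_2t+\ell_2^Tu)-P_2(u).\tag{4}$$

Also define
$$W:=\{u\in\mathbb R^{n-1}:\ \ell_i^Tu>0\text{ for each }i\text{ with }\sigma_i=0\}.$$

**Lemma 4.1.** *If $H\in\mathcal H_{yz}$ and $0\ne\bar u\in\operatorname{Closure}(W)$, then $P_1(\bar u)+P_2(\bar u)>0$.*

*Proof.* Suppose not. Since $P_i\succeq0$, we have $P_1\bar u=P_2\bar u=0$, and so $H(\bar u)=Q_1(\bar u)>0$. We have $\ell_i^T\bar u\ge0$ whenever $\sigma_i=0$. If both $\sigma_i$ are positive, we are free to replace $\bar u$ by $-\bar u$. Thus in all cases we may assume $\ell_i^T\bar u\ge0$ for at least one $i$.

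Fix $v\in W$ and put $u_k:=v+k\bar u$, so that $P_i(u_k)=P_i(v)$. Choose $s_k>0$ with
$$s_k(\sigma_1s_k+\ell_1^Tu_k)\ge P_1(v)+1.$$
If $\ell_1^T\bar u\ge0$, we can take $s_k$ constant. Otherwise $\sigma_1>0$, and we can take $s_k=O(k)$. Choose $t_k$ in the same way. Then $s_kt_k=O(k)$, whereas $H(u_k)$ grows quadratically.

For large $k$, the point $(s_k,t_k,u_k)$ thus has $q_H<-1/2$, and both differences in (4) are at least $1$. Increasing $s$ decreases neither difference. Increase it until $q_H=-1/2$. Then $g_1,g_2\ge1/2$, contradicting validity. ∎

**Proposition 4.2.** *If $H+D$ and $H-D$ belong to $\mathcal H_{yz}$, then $H+\varepsilon D^2\in\mathcal H_{yz}$ for some $\varepsilon>0$.*

*Proof.* By convexity, $H\in\mathcal H_{yz}$. Proposition 3.4 gives $P_i\pm D\succeq0$, so $\ker P_i\subseteq\ker D$. Hence $H+\varepsilon D^2\preceq Q_i$ for $i=1,2$ and all small $\varepsilon$.

Suppose the conclusion fails. By Proposition 3.4, there are $\varepsilon_k\downarrow0$ and points $(s_k,t_k,u_k)$ with $g_1=g_2=0$, $s_k,t_k>0$, and $\|u_k\|=1$, such that $r_k:=s_kt_k$ satisfies

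$$H(u_k)\le r_k<H(u_k)+\varepsilon_k\|Du_k\|^2\le Q_i(u_k)\qquad(i=1,2).\tag{5}$$

By (3) and (5), $u_k\in W$. The sequence $r_k$ is bounded. After passing to a subsequence and possibly exchanging the two ellipsoids, we may assume $t_k\le s_k$, so that $t_k$ is bounded, and
$$(r_k,t_k,u_k)\to(\bar r,\bar t,\bar u),\qquad\bar r=H(\bar u).$$
If $\sigma_1>0$, then $g_1=0$ shows that $s_k$ is bounded, and $g_2=0$ together with $Q_2\succ0$ gives $\bar t>0$.

We next express $r$ as a smooth function of $u$. Define
$$\begin{aligned}\Psi_1(r,t,u)&:=t\,(r-Q_1(u))+r\,\ell_1^Tu+\sigma_1r^2/t,\\ \Psi_2(r,t,u)&:=r-Q_2(u)+t\,\ell_2^Tu+\sigma_2t^2,\end{aligned}$$
where the last term of $\Psi_1$ is omitted if $\sigma_1=0$. Both functions are smooth near $(\bar r,\bar t,\bar u)$. For $t\ne0$, they equal $tg_1$ and $g_2$ evaluated at $(r/t,t,u)$. So they vanish along our sequence and at its limit.

Put
$$d_1:=2\sigma_1s+\ell_1^Tu,\qquad d_2:=2\sigma_2t+\ell_2^Tu.\tag{6}$$
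At the $k$th point, dropping the index, (3) and (5) give $sd_1\ge Q_1(u)-r>0$ and $td_2\ge Q_2(u)-r>0$. Therefore
$$\det\frac{\partial(\Psi_1,\Psi_2)}{\partial(r,t)}=(t+d_1)d_2+Q_1(u)-r+\sigma_1s^2\ \ge\ Q_1(u)+Q_2(u)-2r.$$
The right side tends to $P_1(\bar u)+P_2(\bar u)$, which is positive by Lemma 4.1. The implicit function theorem gives smooth solutions $r(u),t(u)$ of $\Psi_1=\Psi_2=0$ on a ball about $\bar u$, with $r(u_k)=r_k$ for large $k$.

On this ball, $r(u)\ge H'(u)$ for every $H'\in\mathcal H_{yz}$. If $t(u)\ne0$, this follows from the validity of $q_{H'}$, because $g_1=g_2=0$ at $(r(u)/t(u),t(u),u)$. If $t(u)=0$, then $r(u)=Q_2(u)\ge H'(u)$. In particular, the two smooth functions
$$h_\pm(u):=r(u)-H(u)\pm D(u)$$
are nonnegative near $\bar u$.

We finish with the gradient estimate of Glaeser [7]. For a small fixed $\eta>0$ and all $u$ in a smaller ball, Taylor's theorem gives
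$$0\le h_\pm\big(u-\eta\nabla h_\pm(u)\big)\le h_\pm(u)-\tfrac\eta2\|\nabla h_\pm(u)\|^2.$$
Now $\nabla h_+-\nabla h_-=4Du$ and $h_++h_-=2(r-H)$. So there is a constant $C>0$ such that, for large $k$,
$$\|Du_k\|^2\le C\,(r_k-H(u_k))<C\varepsilon_k\|Du_k\|^2,$$
where the last step is (5). This is impossible once $C\varepsilon_k\le1$. ∎

We can now prove the main theorem.

**Theorem 4.3.** *Let $n\ge2$, and let $E_1,E_2$ be non-nested ellipsoids whose intersection has nonempty interior.*

(a) *Every $f\in\mathcal K$ can be written as*
$$f=p+\alpha_1g_1+\alpha_2g_2+\mu q,$$
*where $p$ is PSD, $\alpha_1,\alpha_2,\mu\ge0$, and $q$ is a vertex RLT or lifted RLT quadratic from Table 1.*

(b) *The extreme rays of $\mathcal K$ are exactly those spanned by the quadratics in Table 1.*

*Proof.* (a) The set of $(\alpha_1,\alpha_2)\ge0$ for which $f-\alpha_1g_1-\alpha_2g_2$ is valid is compact, as evaluation at an interior point shows. After subtracting a combination that maximizes $\alpha_1+\alpha_2$, we may assume that no positive multiple of $g_1$ or $g_2$ can be subtracted from $f$. Lemma 3.2 then gives zeros $y,z$ with
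$$f(y,\cdot)=\alpha g_1(y,\cdot),\qquad f(z,\cdot)=\beta g_2(z,\cdot),$$
where $\alpha,\beta\ge0$ and $\alpha g_1(y)=\beta g_2(z)=0$.

If $\alpha\beta=0$, or if either point is a singular vertex, Lemma 3.1 gives the decomposition. Otherwise $y\in\operatorname{bd}(E_1)$ and $z\in\operatorname{bd}(E_2)$. Moreover $y\ne z$, since equality would make this point a singular vertex. So $(y,z)$ is admissible, and Lemma 3.3 gives $f=c\,q_{H_0}$ with $c>0$ and $H_0\in\mathcal H_{yz}$. Take a maximal $H\succeq H_0$ by Lemma 3.5. Then $f=c\,(H-H_0)(u)+c\,q_H$, as required.

(b) By (a), an extreme quadratic is a square or a positive multiple of a member of one of the other three families. We treat the four families in turn. In each case $f_1+f_2$ denotes a decomposition into valid quadratics.

*Lifted RLT.* Let $q_H=f_1+f_2$ with $H$ maximal. Both summands vanish at $y$ and $z$. The multipliers (2) at these points are unique and nonnegative, and those of $f_1$ and $f_2$ add up to those of $q_H$. Hence each $f_j$ has $\lambda_2=0$ at $y$ and $\lambda_1=0$ at $z$. By Lemma 3.3,
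$$f_j=c_j\,st-H_j(u),\qquad c_j\ge0,\quad c_1+c_2=1,\quad H_1+H_2=H.$$

Suppose $c_2=0$. Then $f_2$ vanishes at $(y+z)/2$, which is interior to $F$ by strict convexity. So $f_2$ is PSD. Thus $H_1\in\mathcal H_{yz}$ and $H_1\succeq H$, and maximality gives $f_2=0$. The case $c_1=0$ is the same.

Suppose $c_1,c_2>0$. Then $H$ is a convex combination of $H_1/c_1$ and $H_2/c_2$, both in $\mathcal H_{yz}$. With
$$D:=\min\{c_1,c_2\}\,(H_1/c_1-H_2/c_2),$$
we have $H\pm D\in\mathcal H_{yz}$. Proposition 4.2 and maximality give $D^2=0$. Hence $D=0$ and $f_j=c_jq_H$.

*Vertex RLT.* Write $T_i=T_{wE_i}$, and let $T_1T_2=f_1+f_2$. The affine functions $f_j(w,\cdot)$ are nonnegative on $F$ and sum to zero, so they vanish. By Lemma 3.1, $f_j=p_j+\mu_jT_1T_2$ with $p_j$ PSD. Then $p_1+p_2$ is a multiple of the indefinite form $T_1T_2$, which forces $p_1=p_2=0$.

*Ellipsoids.* By the standing assumptions, $\operatorname{bd}(E_1)\cap\operatorname{int}(E_2)$ is a nonempty open part of $\operatorname{bd}(E_1)$. A valid summand of $g_1$ vanishes there, so it is a multiple of $g_1$. The same applies to $g_2$.

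*Squares.* Let $L^2=f_1+f_2$ with $L$ as in Table 1, and let $w$ be the interior zero or the point of tangency. As above, $f_j(w,\cdot)=0$. If $w$ is not a regular vertex, both $f_j$ are PSD by Lemma 3.1. If it is, say with $L=T_1$, then $f_j=p_j+\mu_jT_1T_2$ with $p_j$ PSD and $\mu_j\ge0$. So $T_1^2-(\mu_1+\mu_2)T_1T_2$ is PSD, which forces $\mu_1=\mu_2=0$. In both cases the $f_j$ are PSD summands of a rank-one form, hence multiples of it.

Conversely, suppose $L^2$ is extreme and $L$ has no interior zero. We may assume $L\ge0$ on $F$. The KKT conditions at a minimizer $w$ of $L$ over $F$ express $L$ as a nonnegative combination of the constant $1$ and the tangents at $w$. Multiplying by $L$ decomposes $L^2$ into valid quadratics, so every term present is proportional to $L$. The constant $1=g_1+(1-g_1)$ is not extreme. Hence $L$ is a multiple of a tangent at $w$. ∎

## 5. The lifting matrices and the gaps of earlier relaxations

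We now describe $\mathcal H_{yz}$ directly in terms of the data in (3). We then use the extremality in Theorem 4.3 to show that earlier families of inequalities are incomplete.

### 5.1. Calculating $H$ given $(y,z)$

**Proposition 5.1.** *Let $(y,z)$ be admissible. Then $H\in\mathcal H_{yz}$ if and only if $H\preceq Q_2$ and, for each $\theta\in(0,1)$, there is $\rho\in[0,1]$ such that*
$$H(u)\le\rho\,\big[Q_1(u)-s(\sigma_1s+\ell_1^Tu)\big]+(1-\rho)\,\theta\,\big[Q_2(u)+\sigma_2t^2\big]\quad\forall\,(t,u),\tag{7}$$
*where $s:=\frac{\theta}{1-\theta}(2\sigma_2t+\ell_2^Tu)$.*

For fixed $\theta$, condition (7) is a linear matrix inequality of order $n$ in $(H,\rho)$.

*Proof.* The formula for $s$ defines the hyperplane $\Pi_\theta$ on which $\partial(q_H-\theta g_2)/\partial t=0$. By (3), condition (7) says that
$$\rho\,(q_H-g_1)+(1-\rho)(q_H-\theta g_2)\ge0\quad\text{on }\Pi_\theta.$$

For sufficiency, take a point of $F$ with $s,t>0$. If $2\sigma_2t+\ell_2^Tu>0$, it lies on some $\Pi_\theta$, and so $q_H\ge0$ there. Otherwise $\sigma_2t+\ell_2^Tu\le0$, and $g_2\ge0$ gives $st\ge Q_2(u)\ge H(u)$.

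For necessity, $H\preceq Q_2$ holds by Proposition 3.4. Suppose $q_H-g_1$ and $q_H-\theta g_2$ are both negative at a point of $\Pi_\theta$. Since $(\sigma_2,\ell_2)\ne0$, we may assume $s\ne0$ there. Now vary $t$ with $s,u$ fixed. The first difference is constant. The second is concave and starts at a stationary point, so it stays negative. Meanwhile $q_H$ takes every real value. Where $q_H$ is negative and close to zero, we get $g_1,g_2>0$, a contradiction. Yuan's lemma on $\Pi_\theta$ gives (7). ∎

Call a valid $q_H$ *interpolating* if neither $y$ nor $z$ is a vertex and $q_H$ has $n-1$ further zeros whose $u$-coordinates are linearly independent.

**Proposition 5.2.**

(i) *If $q_H$ is interpolating, then $H$ is maximal. Each further zero $(s,t,u)$ is a vertex and, with $d_1,d_2$ as in (6),*
$$Hu=\frac{td_2\,(Q_1u-\tfrac s2\ell_1)+sd_1\,(Q_2u-\tfrac t2\ell_2)}{td_2+sd_1+d_1d_2}.\tag{8}$$
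*Thus $y$, $z$, and $n-1$ vertices determine $H$.*

(ii) *The basic SDP relaxation together with all interpolating quadratics is exact for every objective.*

*Proof.* (i) If $H'\in\mathcal H_{yz}$ and $H'\succeq H$, then $H'-H$ annihilates the $u$-coordinate of every zero of $q_H$. So $H'=H$.

At a further zero we have $s,t>0$. By (4), $P_i\succeq0$, and $\sigma_i>0$, we also have $d_1,d_2>0$. The $s$- and $t$-components of (2) are
$$\lambda_1d_1=(1-\lambda_1-\lambda_2)\,t,\qquad\lambda_2d_2=(1-\lambda_1-\lambda_2)\,s.$$
Hence $(\lambda_1,\lambda_2)=(td_2,sd_1)/(td_2+sd_1+d_1d_2)$. Both multipliers are positive, so the zero is a vertex. The $u$-component of (2) is (8).

(ii) The convex cone $\mathcal M$ generated by $\{ww^T:w\in F\}$ is closed and full dimensional in $\mathcal S^{n+1}$. A closed, full-dimensional convex set is the intersection of its tangent half-spaces, that is, those bounded by the unique supporting hyperplane at some point [10, Theorem 18.8]. Let $f\in\mathcal K$ define a tangent half-space at $\sum_j\gamma_jw_jw_j^T$, where $\gamma_j>0$ and $w_j\in F$. Up to scaling, $f$ is the only nonzero valid quadratic vanishing at all the $w_j$.

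If the $w_j$ do not span $\mathbb R^{n+1}$, then $f$ is a square. If they all lie on one $\operatorname{bd}(E_i)$, then $f$ is a multiple of $g_i$. In the remaining case $f$ is not PSD, so it has no interior zero. The $w_j$ then include some $y\in\operatorname{bd}(E_1)\cap\operatorname{int}(E_2)$ and some $z\in\operatorname{bd}(E_2)\cap\operatorname{int}(E_1)$. By (2) and Lemma 3.3, $f=c\,st-H(u)$. Here $c>0$, because $f$ is positive at $(y+z)/2$. As the $w_j$ span, $f/c$ is interpolating.

So every feasible $Y$ of the relaxation lies in $\mathcal M$. Since $Y_{00}=1$, we get $f_0\bullet Y\ge v^*$. ∎

### 5.2. Indefinite lifting is necessary when $n>2$

By Lemma 3.5, a maximal lifting matrix has a positive eigenvalue, and hence at most $n-2$ negative ones. There is no other general restriction on its inertia.

**Theorem 5.3.** *Let $\pi\ge1$ and $\nu\ge0$ be integers with $\pi+\nu\le n-1$. There are concentric ellipsoids in $\mathbb R^n$ satisfying the standing assumptions, an admissible pair $(y,z)$, and a maximal $H\in\mathcal H_{yz}$ with exactly $\pi$ positive and $\nu$ negative eigenvalues.*

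*Proof.* Let $e\in\mathbb R^{n-1}$ be the all-ones vector, and fix distinct positive numbers $\tau_1,\dots,\tau_{n-1}$. For $H\in\mathcal S^{n-1}$ with unit diagonal, define
$$(P_2)_{jk}:=\frac{1+H_{jk}}{\tau_j+\tau_k},\qquad(P_1)_{jk}:=\tau_j\tau_k\,(P_2)_{jk},\qquad Q_i:=P_i+H.$$
For $H=ee^T$, the matrix $P_2$ is twice the Gram matrix of the functions $\exp(-\tau_j\,\cdot)$ on $(0,\infty)$. So $P_1,P_2,Q_1,Q_2$ are positive definite, and they remain so for $H$ near $ee^T$.

Take a symmetric $R$ with $Re=0$ that has $\pi-1$ positive and $\nu$ negative eigenvalues. For small $\varepsilon>0$, scale $ee^T+\varepsilon R$ to unit diagonal by a diagonal congruence. This gives an $H$ near $ee^T$ with the required inertia.

Use variables $x=(s,u)\in\mathbb R\times\mathbb R^{n-1}$, put $t:=1-s-e^Tu$, and define
$$\begin{aligned}g_1&:=s(1-s)-Q_1(u)=st+s\,e^Tu-Q_1(u),\\ g_2&:=t(1-t)-Q_2(u)=st+t\,e^Tu-Q_2(u).\end{aligned}$$
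Both ellipsoids are centered at $(s,u)=(1/2,0)$. These formulas are (3) with $\sigma_i=0$ and $\ell_i=e$, for the regular vertices $y=(0,0)$ and $z=(1,0)$. The presence of a regular vertex shows that the ellipsoids are not nested.

To prove that $q_H$ is valid, observe that for every $\tau>0$,
$$\big(\tau^{-1}P_1+\tau P_2-ee^T-H\big)_{jk}=\tau^{-1}(\tau-\tau_j)(\tau-\tau_k)\,(P_2)_{jk}.$$
The matrix on the right is PSD. Minimizing over $\tau$ gives
$$2\sqrt{P_1(u)P_2(u)}\ge(e^Tu)^2+H(u).\tag{9}$$
Suppose $st<H(u)$ at a point of $F$. Then $H(u)>0$, and (4) gives $s\,e^Tu>P_1(u)\ge0$ and $t\,e^Tu>P_2(u)\ge0$. Using (9),
$$H(u)(e^Tu)^2>P_1(u)P_2(u)\ge\tfrac14\big((e^Tu)^2+H(u)\big)^2\ge H(u)(e^Tu)^2,$$
a contradiction.

Finally, $g_1=g_2=0$ at each homogeneous point $(s,t,u)=(\tau_j,\tau_j^{-1},e_j)$, where $e_j$ is the $j$th unit vector. So every $H'\in\mathcal H_{yz}$ has $H'_{jj}\le1=H_{jj}$. If also $H'\succeq H$, then $H'=H$. ∎

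**Corollary 5.4.** *For every $n\ge3$, there is a TTRS instance with concentric ellipsoids on which the relaxation by all valid quadratics with at most $n-2$ positive eigenvalues has value less than $v^*$. In particular, a gap remains after adding to the basic SDP relaxation all RLT constraints and all lifted RLT constraints of [12, section 5.3].*

*Proof.* Take $\pi=1$ and $\nu=n-2$ in Theorem 5.3, and let $f_0=q_H$. This form has $n-1$ positive eigenvalues and is extreme by Theorem 4.3. The valid quadratics with at most $n-2$ positive eigenvalues form a closed cone containing $g_1$, $g_2$, and the squares. Proposition 2.1 gives the gap. A product of two linear forms minus a PSD form has at most one positive eigenvalue, which proves the last statement. ∎

For example, let $n=3$, $(\tau_1,\tau_2)=(1/3,3)$, and $H_{12}=3/2$. The four matrices $P_i,Q_i$ are positive definite, so the construction applies. With $t=1-s-u_1-u_2$, the instance is
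$$\begin{aligned}\min\quad&st-u_1^2-3u_1u_2-u_2^2\\ \text{s.t.}\quad&\tfrac43u_1^2+\tfrac92u_1u_2+4u_2^2\le s(1-s),\\ &4u_1^2+\tfrac92u_1u_2+\tfrac43u_2^2\le t(1-t).\end{aligned}$$
Its optimal value is $0$, while the relaxation with positive semidefinite lifting has a negative value.

### 5.3. The Lorentz separable relaxation

**Corollary 5.5.** *For every pair of ellipsoids satisfying the standing assumptions, the Lorentz separable relaxation of [5] has a gap for some objective.*

*Proof.* Choose $y\in\operatorname{bd}(E_1)\cap\operatorname{int}(E_2)$, $z\in\operatorname{bd}(E_2)\cap\operatorname{int}(E_1)$, and a maximal $H\in\mathcal H_{yz}$. The extreme quadratic $q_H$ is indefinite and vanishes at $y$ and $z$. So it is neither a square nor a multiple of $g_1$ or $g_2$.

Suppose $q_H(x)=B(x,x)$ with $B$ bilinear and nonnegative on $E_1\times E_2$. The function $B(y,\cdot)$ is nonnegative on $E_2$ and vanishes at its interior point $y$, so $B(y,\cdot)=0$. Likewise $B(\cdot,z)=0$, and hence $B(z,\cdot)=2q_H(z,\cdot)=t$. For $x'\in E_2$, the function $B(\cdot,x')$ is nonnegative on $E_1$ and vanishes at $y$, so it is a multiple of $s$. Evaluating at $z$ shows that the multiple is $t(x')$. Thus $q_H=st$ and $H=0$, contrary to Lemma 3.5.

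The same interior-point argument shows that, for $B$ nonnegative on $E_1\times E_2$, the identity $B(x,x)\equiv0$ implies $B=0$. Therefore the cone of such quadratics $B(x,x)$ is closed, and Proposition 2.1 applies with $f_0=q_H$. ∎
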